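\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\To}{\Rightarrow}
\newcommand{\ld}{\backslash}
\newcommand{\InNL}{\mathrm{InNL}}
\newcommand{\InBFNL}{\mathrm{InBFNL}}

\title{Undecidability of consequence in Nonassociative Lambek Calculus with two involutive negations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finitary consequence relation of Nonassociative Lambek Calculus (NL) is decidable in polynomial time. It stays decidable after adding one De Morgan negation, or all Boolean connectives. We prove that it becomes undecidable after adding the two negations of noncommutative linear logic. The resulting logic, InNL, is purely multiplicative, and its theorems are recognizable in polynomial time. A fixed finite set of assumptions in one variable suffices for undecidability, and the result holds for every logic between InNL and its Boolean extension. Consequence over finite models is undecidable too. We also prove that grammars based on InNL with finitely many assumptions generate exactly the recursively enumerable sets of phrase structures.
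\end{abstract}

\section{Introduction and preliminaries}

Lambek proposed two calculi of syntactic types, the associative calculus L \cite{lambek58} and the nonassociative calculus NL \cite{lambek61}. Both have a product $\otimes$ and two divisions $\ld$ and $/$. The algebras of NL are the following.

\begin{definition}
A \emph{residuated groupoid} is a poset $(G,\leq)$ with binary operations $\otimes,\ld,/$ such that, for all $a,b,c\in G$,
\[
\text{(RES)}\qquad a\otimes b\leq c \iff b\leq a\ld c \iff a\leq c/b .
\]
It is \emph{unital} if $\otimes$ has a unit $1$. A \emph{residuated Boolean algebra} is a unital residuated groupoid whose poset is a Boolean algebra, taken with the Boolean operations.
\end{definition}

The two calculi differ sharply in the presence of assumptions (nonlogical axioms). The \emph{finitary consequence relation} of a logic tells whether a sequent follows from a finite set of sequents. The assumptions are not closed under substitution. For L this relation is undecidable. For NL it is in PTIME, and grammars based on NL with assumptions generate only context-free languages \cite{busz05}.

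Much of the later work asks what can be added to NL without losing decidability. Lattice connectives give Full NL (FNL), whose consequence relation is undecidable by a theorem of Chvalovsk\'y \cite{chvalovsky}. If the lattice is distributive (DFNL) or Boolean (BFNL), the relation is decidable again and the grammars are context-free \cite{buszfar}. Shkatov and Van Alten \cite{shkatov} prove an EXPTIME upper bound for DFNL. P\l{}aczek \cite{placzek25} proves the same bound for BFNL, the logic of residuated Boolean algebras.

Boolean complement is one way of making NL classical. The other way comes from linear logic. In noncommutative linear logic \cite{abrusci} there are two negations, one for each division.

\begin{definition}
An \emph{involutive groupoid} is a residuated groupoid with two order-reversing operations ${}^\sim$ and ${}^-$ such that, for all $a,b$,
\[
\text{(DN)}\quad a^{\sim-}=a=a^{-\sim},\qquad\qquad \text{(CON)}\quad a^\sim/b=a\ld b^- .
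\]
It is \emph{cyclic} if $a^\sim=a^-$ for all $a$. An \emph{involutive residuated Boolean algebra} is a residuated Boolean algebra with two such operations.
\end{definition}

The logic of cyclic involutive groupoids is Classical NL (CNL) of de Groote and Lamarche \cite{degroote}. Buszkowski \cite{busz16} shows that it behaves like NL: its consequence relation is in PTIME, and its grammars with assumptions are context-free. The logic of all involutive groupoids is Involutive NL (InNL). We write InBFNL for the logic of involutive residuated Boolean algebras.

Provability in InNL is in PTIME \cite{busz17}, also with the multiplicative constants \cite{placzek21}. Grammars based on pure InNL are context-free \cite{busz19}. These theorems do not admit assumptions, and to our knowledge the decidability of the consequence relation of InNL has remained open. Undecidability is known for InNL with nondistributive lattice connectives \cite{busz16}; see also \cite{tanaka}. That result is inherited from FNL. It depends on disjunction and holds in the cyclic case as well.

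We prove that the consequence relation of InNL is undecidable. The proof uses only the product and double negations, and all its countermodels are Boolean. The results are as follows.
\begin{enumerate}[(1)]
\item For one fixed finite set of assumptions in one variable, the set of consequences is undecidable in every logic between InNL and InBFNL (Theorem~\ref{main}).
\item No algorithm separates the consequences of InNL from the instances which have a finite Boolean countermodel (Theorem~\ref{insep}). Here the assumptions are a part of the input.
\item With finitely many assumptions, grammars based on any of these logics generate all recursively enumerable (r.e.) sets of phrase structures (Theorem~\ref{grammars}).
\item Add the unit and an exponential which licenses all structural rules. Then validity is undecidable with no assumptions and no lattice connectives (Theorem~\ref{bang}).
\end{enumerate}
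So neither the polynomial bound for NL and CNL nor the exponential bound for DFNL and BFNL has a counterpart for two negations.

The idea is this. The map $a\mapsto a^{\sim\sim}$ is an automorphism; write $a^{[n]}$ for its $n$-th power applied to $a$. A pair of elements $p,q$ then determines the set of integers $\{n: p\leq q^{[n]}\}$. Transitivity of the order adds such sets, and monotonicity of the product intersects them. Assumptions make these operations recursive. Je\.z and Okhotin \cite{jezokhotin} proved that recursive definitions with union, intersection and addition define all r.e.\ sets of integers. We show that every such definition is expressed faithfully by finitely many assumptions.

Section~2 gives a sequent system for InNL. Section~3 constructs Boolean models from frames and partial structures. Section~4 treats systems of inclusions between sets of integers and translates them into assumptions. Section~5 proves the results listed above.

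\section{Sequent system}

Formulas of InNL are built from variables by $\otimes,\ld,/,{}^\sim,{}^-$. A \emph{sequent} is an expression $A\To B$, where $A$ and $B$ are formulas. A binary tree of formulas (a \emph{bunch}) in the antecedent stands for the product with the same bracketing. We write $A\Leftrightarrow B$ for the two sequents $A\To B$ and $B\To A$.

The axioms and rules are listed below. A double line marks a rule which applies in both directions.
\begin{gather*}
A\To A\qquad A^{\sim-}\Leftrightarrow A\qquad A^{-\sim}\Leftrightarrow A\qquad A^\sim/B\Leftrightarrow A\ld B^-\\[1ex]
\frac{A\To B\quad B\To C}{A\To C}\qquad
\frac{A\otimes B\To C}{\overline{\;B\To A\ld C\;}}\qquad
\frac{A\otimes B\To C}{\overline{\;A\To C/B\;}}\qquad
\frac{A\To B}{B^\sim\To A^\sim}\qquad
\frac{A\To B}{B^-\To A^-}
\end{gather*}
Cut-free systems can be found in \cite{busz17,placzek21}; we do not need them.

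We write $\Phi\vdash_{\InNL}A\To B$ if $A\To B$ is derivable with the members of $\Phi$ as additional axioms. A \emph{model} is an involutive groupoid with a valuation $\mu$, and $A\To B$ is \emph{true} in it if $\mu(A)\leq\mu(B)$. By the Lindenbaum--Tarski construction, $\Phi\vdash_{\InNL}A\To B$ holds exactly when $A\To B$ is true in all models of $\Phi$. The relation $\vdash_{\InBFNL}$ is defined by the same condition for involutive residuated Boolean algebras. Both classes of algebras are finitely axiomatized in first-order logic, so both finitary consequence relations are r.e.

\begin{definition}
A logic $\mathcal L$ is \emph{between InNL and InBFNL} if its language contains that of InNL and, for assumptions and sequents in the language of InNL,
\[
{\vdash_{\InNL}}\ \subseteq\ {\vdash_{\mathcal L}}\ \subseteq\ {\vdash_{\InBFNL}} .
\]
\end{definition}

Examples are InNL with the unit, with conjunction, with lattice or distributive lattice connectives, and with the connectives of intuitionistic or classical logic.

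For $n\geq0$, let $A^{[n]}$ be $A$ followed by $2n$ signs ${}^\sim$, and let $A^{[-n]}$ be $A$ followed by $2n$ signs ${}^-$. We call these formulas \emph{shifts} of $A$ and use the same notation in algebras.

\begin{lemma}\label{shift}
Every involutive groupoid satisfies
\[
\textup{(ROT)}\qquad a\otimes b\leq c\iff b\otimes c^\sim\leq a^\sim .
\]
Each map $a\mapsto a^{[n]}$ is an automorphism of $(G,\otimes,\leq)$, and $a^{[m][n]}=a^{[m+n]}$.
\end{lemma}

\begin{proof}
By (DN) and (CON) we have $a\ld c=a\ld c^{\sim-}=a^\sim/c^\sim$. With (RES) this gives (ROT). The negations are mutually inverse and reverse the order. Hence $a\mapsto a^{[1]}$ is an order automorphism with the inverse $a\mapsto a^{[-1]}$. Three applications of (ROT) give
\[
a\otimes b\leq c\iff b\otimes c^\sim\leq a^\sim\iff c^\sim\otimes a^{[1]}\leq b^\sim\iff a^{[1]}\otimes b^{[1]}\leq c^{[1]} .
\]
So $(a\otimes b)^{[1]}$ and $a^{[1]}\otimes b^{[1]}$ have the same upper bounds, and they are equal.
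\end{proof}

\begin{lemma}\label{rot}
Let $(G,\leq)$ be a poset with a binary operation $\otimes$ and mutually inverse order-reversing operations ${}^\sim,{}^-$ satisfying \textup{(ROT)}. Then $G$ is an involutive groupoid, with $c/b=(b\otimes c^\sim)^-$ and $a\ld c=(c^-\otimes a)^\sim$.
\end{lemma}

\begin{proof}
By (ROT), $a\otimes b\leq c$ is equivalent to $b\otimes c^\sim\leq a^\sim$, that is, to $a\leq c/b$. By (ROT) for $c^-,a,b^-$, it is also equivalent to $c^-\otimes a\leq b^-$, that is, to $b\leq a\ld c$. This proves (RES). Finally, $a\otimes x\leq b^-$ is equivalent to $x\otimes b\leq a^\sim$ for every $x$, which proves (CON).
\end{proof}

A \emph{product formula} is built from variables by $\otimes$ and shifts only. A \emph{product sequent} has product formulas on both sides. We recall that $\otimes$ is monotone in both arguments, by (RES).

\section{Frames and partial structures}

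This section supplies the countermodels. Its main point is Proposition~\ref{boolean}: to refute a product sequent in InBFNL, it is enough to find a ternary relation with an automorphism.

\subsection{Shift frames}

\begin{definition}
A \emph{shift frame} is a triple $(W,R,\sigma)$, where $R\subseteq W^3$ and $\sigma$ is a permutation of $W$ such that $R(x,y,z)$ is equivalent to $R(\sigma x,\sigma y,\sigma z)$. For $X,Y\subseteq W$ we put
\[
X\otimes Y=\{z: R(x,y,z)\text{ for some }x\in X,\ y\in Y\},\qquad X^{[n]}=\sigma^n(X).
\]
A \emph{frame model} is a shift frame with a valuation $\mu$ of variables in subsets of $W$. The valuation extends to product formulas, and $A\To B$ is \emph{true} if $\mu(A)\subseteq\mu(B)$.
\end{definition}

Adjoining a mirror copy is a familiar way of adding an involution; compare \cite{galatosraftery}. We twist the copy by $\sigma$.

\begin{proposition}\label{boolean}
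For every frame model there is an involutive residuated Boolean algebra with a valuation under which exactly the same product sequents are true. If the frame is finite, so is the algebra.
\end{proposition}

\begin{proof}
Let $\widehat W=W\cup W'\cup\{o\}$, where $W'=\{x':x\in W\}$ is a disjoint copy of $W$ and $o$ is a new point. Define a permutation ${}^*$ of $\widehat W$ by
\[
x^*=x',\qquad (x')^*=\sigma x\qquad(x\in W),\qquad o^*=o .
\]
Let $\widehat R$ consist of the following six families of triples:
\[
\begin{array}{llll}
(x,y,z), & (y,z',x'), & (z',\sigma x,y') &\quad\text{for }(x,y,z)\in R,\\
(o,w,w), & (w,w^*,o), & (w,o,w) &\quad\text{for }w\in\widehat W .
\end{array}
\]
Consider the permutation $(u,v,w)\mapsto(v,w^*,u^*)$ of $\widehat W^3$. In each line it maps the first family onto the second, the second onto the third, and the third onto the first. In the upper line the last step holds because $(z',\sigma x,y')$ goes to $(\sigma x,\sigma y,\sigma z)$. Therefore
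\begin{equation}\label{framerot}
\widehat R(u,v,w)\iff\widehat R(v,w^*,u^*).
\end{equation}

Take the Boolean algebra of all subsets of $\widehat W$, with the product defined by $\widehat R$. Put $X^\sim=\{w^*:w\notin X\}$ and $X^-=\{w:w^*\notin X\}$. These operations reverse inclusion and are mutually inverse. The conditions $u\in X$, $v\in Y$, $w\notin Z$ are equivalent to $v\in Y$, $w^*\in Z^\sim$, $u^*\notin X^\sim$. By \eqref{framerot}, $X\otimes Y\not\subseteq Z$ is thus equivalent to $Y\otimes Z^\sim\not\subseteq X^\sim$. So (ROT) holds and Lemma~\ref{rot} applies.

The triples of $\widehat R$ with $o$ in the first place are exactly the triples $(o,w,w)$. Those with $o$ in the second place are exactly the triples $(w,o,w)$. Hence $\{o\}$ is a unit.

A triple of $\widehat R$ whose first two entries lie in $W$ belongs to $R$. So products of subsets of $W$ have not changed. Also $X^{\sim\sim}=\{w^{**}:w\in X\}=\sigma(X)$ for $X\subseteq W$, and consequently $X^{--}=\sigma^{-1}(X)$. Under the original valuation, every product formula therefore keeps its value.
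\end{proof}

The next lemma reduces the number of variables to one. Given variables $r_1,\dots,r_m$, let $\theta$ be the substitution $\theta(r_j)=r\otimes r^{[j]}$.

\begin{lemma}\label{onevar}
For every frame model with a valuation $\mu$ there is a frame model with a valuation $\nu$ such that $\nu(\theta A)=\mu(A)$ for all product formulas $A$ in $r_1,\dots,r_m$. If the first frame is finite, so is the second.
\end{lemma}

\begin{proof}
If $W$ is infinite, let $C=\Z$. Otherwise let $C=\Z/k\Z$, where $k>m$ and $\sigma^k$ is the identity. Add the elements of $C$ to $W$ as new points, with $\sigma(n)=n+1$. Add to $R$ the triples $(n,n+j,w)$ for $n\in C$, $1\leq j\leq m$ and $w\in\sigma^n(\mu(r_j))$. The result is a shift frame, and products of subsets of $W$ are unchanged. Put $\nu(r)=\{0\}$. Since $1,\dots,m$ are distinct in $C$, we get $\nu(r\otimes r^{[j]})=\mu(r_j)$. The claim follows by induction on $A$.
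\end{proof}

\subsection{Partial structures}

\begin{definition}
A \emph{partial shift groupoid} is a poset $(P,\leq)$ with a partial binary operation $\circ$ and an automorphism $\sigma$ of $(P,\leq,\circ)$, such that
\[
\text{(MON)}\qquad\text{if $a\leq a'$, $b\leq b'$ and both products are defined, then }a\circ b\leq a'\circ b' .
\]
\end{definition}

We write $(a]=\{x\in P:x\leq a\}$. The relation in the following proof is the one associated with a partial algebra in \cite{shkatov,placzek25}, with elements in place of prime filters.

\begin{lemma}\label{partial}
Every partial shift groupoid carries a shift frame $(P,R,\sigma)$ in which $(a]^{[n]}=(\sigma^na]$, and $(a]\otimes(b]=(a\circ b]$ whenever $a\circ b$ is defined.
\end{lemma}

\begin{proof}
Let $R(x,y,z)$ hold if $z\leq a\circ b$ for all $a\geq x$ and $b\geq y$ such that $a\circ b$ is defined. Since $\sigma$ is an automorphism, this is a shift frame and the first equation holds. Suppose that $a\circ b$ is defined. The inclusion $(a]\otimes(b]\subseteq(a\circ b]$ is immediate from the definition of $R$. Conversely, if $z\leq a\circ b$, then $R(a,b,z)$ by (MON).
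\end{proof}

\section{Systems of inclusions}

\subsection{Solutions}

\emph{Expressions} are built from unknowns and constants $\{c\}$, $c\in\Z$, by $\cap$ and $+$. For sets, $X+Y=\{m+n:m\in X,\ n\in Y\}$.

\begin{definition}
A \emph{system} is a finite set of inclusions $E\subseteq X$, where $E$ is an expression and $X$ is an unknown. Let $C$ be $\Z$ or $\Z/k\Z$. A \emph{solution over $C$} assigns a set $S(X)\subseteq C$ to every unknown $X$ so that all inclusions hold, the constants being read in $C$.
\end{definition}

Expressions are monotone, so every system has a least solution over $\Z$. We call it \emph{the least solution}. A solution is \emph{finite} if all its sets are finite.

A system is \emph{normal} if its inclusions have the forms
\[
\{c\}\subseteq X,\qquad Y\cap Z\subseteq X,\qquad Y+Z\subseteq X,
\]
where $X,Y,Z$ are unknowns, and no expression $Y\cap Z$ is the left side of two inclusions.

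Every system can be made normal. Introduce one new unknown $X_E$ for $E=\{0\}$ and for each subexpression $E$ other than an unknown; for an unknown $E$ let $X_E=E$. Take the inclusions $\{c\}\subseteq X_{\{c\}}$, $X_E\cap X_F\subseteq X_{E\cap F}$ and $X_E+X_F\subseteq X_{E+F}$ for these expressions. Replace each original inclusion $E\subseteq X$ by $X_E+X_{\{0\}}\subseteq X$. In the new least solution, $X_E$ has the value which $E$ has in the old one. In particular, finiteness of the least solution is preserved.

\begin{lemma}\label{modk}
Let $S$ be a finite solution over $\Z$ of a normal system, and let $0\notin S(O)$ for an unknown $O$. Then, for some $k\geq1$, there is a solution $S'$ over $\Z/k\Z$ with $0\notin S'(O)$.
\end{lemma}

\begin{proof}
Choose $k$ so that reduction modulo $k$ is injective on the union of $\{0\}$ and all the sets $S(X)$. Let $S'(X)$ be the image of $S(X)$. Taking images always preserves sums. By injectivity it also preserves intersections of these sets, and $0\notin S'(O)$.
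\end{proof}

\subsection{Simulation of machines}

By a \emph{machine} we mean a deterministic Turing machine with one tape, whose cells are indexed by $\Z$. It starts on the blank tape at cell $0$ and moves by at most one cell in a step. It has a final state, which it can enter only at cell $0$, and a different \emph{output state}. Let $V(M)$ be the set of cells at which the machine $M$ is at some time in the output state.

Every r.e.\ set $V\subseteq\Z$ has the form $V(M)$. The machine marks cell $0$ and enumerates $V$. After producing a number $i$, it visits cell $i$, enters the output state there, and resumes the enumeration.

The representability of r.e.\ sets by least solutions is the theorem of Je\.z and Okhotin \cite{jezokhotin}. For finite models we also need the last clause of the next proposition, so we give a direct proof. The device of intersecting two sums to discard unwanted terms comes from Je\.z \cite{jez}.

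\begin{proposition}\label{machine}
From a machine $M$ one can compute a normal system with an unknown $O$ whose value in the least solution is $V(M)$. If $M$ halts, the least solution is finite.
\end{proposition}

Put $\lambda_t=2^{t+3}$. Cell $i$ at time $t$ will be represented by the three numbers $\lambda_t+i$, $2\lambda_t+i$, $3\lambda_t+i$. Each unknown will collect the times from one residue class modulo $5$. The following lemma keeps these times apart.

\begin{lemma}\label{sparse}
Let $t_1,\dots,t_l\in\N$ be congruent modulo $5$, and let $t$ be the largest of them. Let $c_1,\dots,c_l$ be integers with $\sum_j|c_j|\leq12$. If $\bigl|\sum_jc_j\lambda_{t_j}\bigr|\leq2t+4$, then the coefficients $c_j$ with $t_j=t$ have sum $0$.
\end{lemma}

\begin{proof}
If $t_j<t$, then $\lambda_{t_j}\leq\lambda_t/32$. If the sum in question were not $0$, we would have
\[
\Bigl|\sum_jc_j\lambda_{t_j}\Bigr|\geq\lambda_t-\tfrac{12}{32}\lambda_t=5\cdot2^t>2t+4 .\qedhere
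\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{machine}]
It suffices to construct any system with the required properties, since it can then be made normal.

\medskip\noindent\emph{Step 1. The diagram of $M$.}
The \emph{content} of a cell is its tape symbol, together with the state if the head is there. Let $\square$ be the blank content. The content of cell $i$ at time $t+1$ is a function $h$ of the contents of cells $i-1,i,i+1$ at time $t$. We agree that a halted configuration repeats itself.

A \emph{symbol} is a content or one of three marks: the borders $\triangleleft$, $\triangleright$ and the clock $\#$. A \emph{rule} has the form $F\to\delta$, where $\delta$ is a symbol and $F$ is a nonempty set of pairs, each consisting of a symbol and an offset in $\{-1,0,1\}$. We take the following rules, for all contents $\alpha,\beta,\gamma$:
\begin{gather*}
\{(\alpha,-1),(\beta,0),(\gamma,1)\}\to h(\alpha,\beta,\gamma),\\
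\{(\triangleleft,0),(\gamma,1)\}\to h(\square,\square,\gamma),\qquad
\{(\alpha,-1),(\triangleright,0)\}\to h(\alpha,\square,\square),\\
\{(\triangleleft,1)\}\to\triangleleft,\qquad\{(\triangleleft,1)\}\to\square,\qquad
\{(\triangleright,-1)\}\to\triangleright,\qquad\{(\triangleright,-1)\}\to\square,\\
\{(\#,0),(\beta,0)\}\to\#\qquad\text{if $\beta$ does not contain the final state.}
\end{gather*}

For every symbol $\gamma$ we define a set $D_\gamma\subseteq\N\times\Z$, row by row. In row $0$, cell $-1$ carries $\square$ and $\triangleleft$, cell $1$ carries $\square$ and $\triangleright$, and cell $0$ carries its initial content and $\#$. Further, $(t+1,i)\in D_\delta$ holds exactly when $(t,0)\in D_\#$ and there is a rule $F\to\delta$ with $(t,i+d)\in D_\alpha$ for all $(\alpha,d)\in F$.

Let $T\leq\infty$ be the halting time of $M$. Induction on $t$ gives the following description. The clock occurs exactly at the points $(t,0)$ with $t\leq T$. For $t\leq T+1$, the rest of row $t$ consists of the true contents of the cells $|i|\leq t+1$ at time $t$, and of the borders on the two outermost of these cells. Later rows are empty. In particular:
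\begin{itemize}
\item $(t,i)\in D_\gamma$ implies $|i|\leq t+1$;
\item if $M$ halts, all the sets $D_\gamma$ are finite;
\item $i\in V(M)$ if and only if $(t,i)\in D_\omega$ for some $t$ and some content $\omega$ with the output state, and for every such $t$ we have $(t,0)\in D_\#$.
\end{itemize}

\noindent\emph{Step 2. The inclusions.}
We use unknowns $X^\gamma_{\rho,c}$ and $Y^\gamma_{\rho,c}$, where $\gamma$ is a symbol, $\rho\in\Z/5\Z$ and $c\in\{1,2,3\}$. The inclusions are:
\begin{align}
\{c\lambda_0+i\}&\subseteq X^\gamma_{0,c}\qquad\text{for }(0,i)\in D_\gamma,\tag{I1}\\
X^\gamma_{\rho,2}\cap(X^\gamma_{\rho,1}+X^\#_{\rho,1})&\subseteq Y^\gamma_{\rho,1},\tag{I2}\\
(X^\gamma_{\rho,2}+X^\#_{\rho,2})\cap(X^\gamma_{\rho,3}+X^\#_{\rho,1})&\subseteq Y^\gamma_{\rho,2},\tag{I3}\\
(X^\gamma_{\rho,3}+X^\#_{\rho,3})\cap(Y^\gamma_{\rho,2}+X^\#_{\rho,2})&\subseteq Y^\gamma_{\rho,3},\tag{I4}\\
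\bigcap_{(\alpha,d)\in F}\bigl(Y^\alpha_{\rho,c}+\{-d\}\bigr)&\subseteq X^\delta_{\rho+1,c}\qquad\text{for every rule }F\to\delta.\tag{I5}
\end{align}
We claim that their least solution is
\begin{equation}\label{intended}
\begin{aligned}
X^\gamma_{\rho,c}&=\{c\lambda_t+i:\ t\equiv\rho,\ (t,i)\in D_\gamma\},\\
Y^\gamma_{\rho,c}&=\{2c\lambda_t+i:\ t\equiv\rho,\ (t,i)\in D_\gamma,\ (t,0)\in D_\#\}.
\end{aligned}
\end{equation}
Every solution contains these sets, by induction on $t$. Indeed, (I1) gives the elements of the $X$'s for time $0$. From the elements of the $X$'s for time $t$, the inclusions (I2), (I3), (I4), in this order, give the elements of the $Y$'s for time $t$. Since $2\lambda_t=\lambda_{t+1}$, (I5) then gives the elements of the $X$'s for time $t+1$.

\medskip\noindent\emph{Step 3. The sets \eqref{intended} form a solution.}
(I1) is clear. An element $n$ of the left side of (I3) has the form
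\[
n=2\lambda_{t_1}+i+2\lambda_{t_2}=3\lambda_{t_3}+j+\lambda_{t_4},
\]
where $(t_1,i),(t_3,j)\in D_\gamma$ and $(t_2,0),(t_4,0)\in D_\#$, and all four times are congruent to $\rho$. If $t$ is the largest time, then $|i-j|\leq2t+2$. So Lemma~\ref{sparse} applies to the coefficients $(2,2,-3,-1)$. No nonempty proper subfamily of them has sum $0$. Hence all four times equal $t$, and $n=4\lambda_t+i\in Y^\gamma_{\rho,2}$.

The same argument proves (I2) and (I4). There the coefficients are $(2,-1,-1)$ and $(3,3,-4,-2)$, and again no nonempty proper subfamily has sum $0$.

Let $n$ belong to the left side of (I5). For each $(\alpha,d)\in F$ we have a representation $n=2c\lambda_t+i$ with $t\equiv\rho$, $(t,i+d)\in D_\alpha$ and $(t,0)\in D_\#$. Here $|i|\leq t+2$. By Lemma~\ref{sparse} for the coefficients $(2c,-2c)$, any two of these representations have the same $t$, and so the same $i$. Thus $(t+1,i)\in D_\delta$ and $n=c\lambda_{t+1}+i\in X^\delta_{\rho+1,c}$.

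\medskip\noindent\emph{Step 4. Removing the time.}
Add a copy of (I1)--(I5) with new unknowns $\overline X{}^\gamma_{\rho,c}$, $\overline Y{}^\gamma_{\rho,c}$ and with all constants negated. Its least solution consists of the negatives of the sets \eqref{intended}. For every $\rho$ and every content $\omega$ with the output state, add
\begin{equation}
(X^\omega_{\rho,1}+\overline X{}^\#_{\rho,1})\cap(X^\omega_{\rho,2}+\overline X{}^\#_{\rho,2})\subseteq O.\tag{I6}
\end{equation}
The unknown $O$ occurs nowhere else, so its least value is the union of the left sides of (I6). This union contains $V(M)$: take the same time in all four terms.

Conversely, an element of such a left side has the form
\[
n=\lambda_{t_1}+i-\lambda_{t_2}=2\lambda_{t_3}+j-2\lambda_{t_4},\qquad(t_1,i),(t_3,j)\in D_\omega .
\]
Apply Lemma~\ref{sparse} to the coefficients $(1,-1,-2,2)$. A nonempty subfamily with sum $0$ contains the first two or the last two of them. So $t_1=t_2$ or $t_3=t_4$. Then $n=i$ or $n=j$, and in both cases $n\in V(M)$.

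If $M$ halts, the sets \eqref{intended}, their negatives and $V(M)$ are finite.
\end{proof}

\subsection{From inclusions to assumptions}

Let $\mathcal S$ be a normal system. We take variables $p_X,q_X$ for every unknown $X$, and variables $e_\iota,f_\iota$ for every inclusion $\iota$ of the form $Y+Z\subseteq X$. The finite set $\Phi_{\mathcal S}$ consists of the following product sequents.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l}
\text{inclusion}&\text{assumptions}\\\hline
\{c\}\subseteq X& p_X\To q_X^{[c]}\\
Y\cap Z\subseteq X& p_X\To p_Y\otimes p_Z,\qquad q_Y\otimes q_Z\To q_X\\
\iota\colon\ Y+Z\subseteq X& p_X\To p_Y\otimes e_\iota,\qquad q_Y\otimes e_\iota\To p_Z\otimes f_\iota,\qquad q_Z\otimes f_\iota\To q_X,\\
& e_\iota\Leftrightarrow e_\iota^{[1]},\qquad f_\iota\Leftrightarrow f_\iota^{[1]}
\end{array}
\]
The sequent $p_X\To q_X^{[n]}$ is meant to say that $n\in X$. The variables $e_\iota$ and $f_\iota$ record which inclusion is being applied, so that one unknown can be used in several places.

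\begin{lemma}\label{derive}
If $n$ belongs to the value of $X$ in the least solution of $\mathcal S$, then $\Phi_{\mathcal S}\vdash_{\InNL}p_X\To q_X^{[n]}$.
\end{lemma}

\begin{proof}
Take a model of $\Phi_{\mathcal S}$ and identify variables with their values. It suffices to show that the sets $S(X)=\{n\in\Z:p_X\leq q_X^{[n]}\}$ form a solution. The inclusions with constants are clear. For the others we use Lemma~\ref{shift}.

Consider $Y\cap Z\subseteq X$ and let $n\in S(Y)\cap S(Z)$. Then
\[
p_X\leq p_Y\otimes p_Z\leq q_Y^{[n]}\otimes q_Z^{[n]}=(q_Y\otimes q_Z)^{[n]}\leq q_X^{[n]} .
\]
Consider $\iota\colon Y+Z\subseteq X$ and let $m\in S(Y)$, $n\in S(Z)$. All shifts fix $e_\iota$ and $f_\iota$, so
\begin{align*}
p_X&\leq p_Y\otimes e_\iota\leq q_Y^{[m]}\otimes e_\iota=(q_Y\otimes e_\iota)^{[m]}\leq(p_Z\otimes f_\iota)^{[m]}\\
&\leq(q_Z^{[n]}\otimes f_\iota)^{[m]}=(q_Z\otimes f_\iota)^{[m+n]}\leq q_X^{[m+n]} .\qedhere
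\end{align*}
\end{proof}

Conversely, every solution comes from a model.

\begin{lemma}\label{refute}
Let $S$ be a solution of $\mathcal S$ over $C$, where $C$ is $\Z$ or $\Z/k\Z$. There is a frame model of $\Phi_{\mathcal S}$ in which $p_X\To q_X^{[n]}$ is true if and only if the image of $n$ in $C$ belongs to $S(X)$. If $C$ is finite, so is the frame.
\end{lemma}

\begin{proof}
We construct a partial shift groupoid $P$. Its points are $(p_X,n)$, $(q_X,n)$, $(\iota,n)$, $e_\iota$ and $f_\iota$. Here $X$ is an unknown, $\iota$ is an inclusion with a sum, and $n\in C$. The map $\sigma$ adds $1$ to $n$ and fixes $e_\iota$ and $f_\iota$.

The strict order consists of the following pairs, where in the last two lines $\iota$ is $Y+Z\subseteq X$:
\begin{align*}
(p_X,n)&<(q_X,n+d)&&\text{for }d\in S(X),\\
(p_X,n)&<(\iota,n+d)&&\text{for }d\in S(Y),\\
(\iota,n)&<(q_X,n+d)&&\text{for }d\in S(Z).
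\end{align*}
Two such pairs compose only in the form $(p_X,n)<(\iota,n+d)<(q_X,n+d+d')$ with $d\in S(Y)$ and $d'\in S(Z)$. Then $d+d'\in S(X)$. So the relation is transitive, and it is clearly irreflexive.

For every inclusion $Y\cap Z\subseteq X$ we define
\[
(p_Y,n)\circ(p_Z,n)=(p_X,n),\qquad(q_Y,n)\circ(q_Z,n)=(q_X,n).
\]
For every inclusion $\iota\colon Y+Z\subseteq X$ we define
\begin{align*}
(p_Y,n)\circ e_\iota&=(p_X,n),&(q_Y,n)\circ e_\iota&=(\iota,n),\\
(p_Z,n)\circ f_\iota&=(\iota,n),&(q_Z,n)\circ f_\iota&=(q_X,n).
\end{align*}
All other products are undefined. Since $\mathcal S$ is normal, no product receives two values. Clearly $\sigma$ is an automorphism.

We check (MON). Let $(a,b)$ and $(a',b')$ be distinct pairs in the domain of $\circ$, with $a\leq a'$ and $b\leq b'$. Each of the points $e_\iota,f_\iota$ is comparable only with itself. Among the $p$-points and $q$-points, the only strict inequalities are those of the first line above. This leaves three cases.
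\begin{enumerate}[(i)]
\item $b=b'=e_\iota$, where $\iota$ is $Y+Z\subseteq X$. Then $a=(p_Y,n)$ and $a'=(q_Y,n+d)$ with $d\in S(Y)$. The products are $(p_X,n)<(\iota,n+d)$.
\item $b=b'=f_\iota$, with $\iota$ as before. Then $a=(p_Z,n)$ and $a'=(q_Z,n+d)$ with $d\in S(Z)$. The products are $(\iota,n)<(q_X,n+d)$.
\item Both pairs come from intersections. Then $a=(p_Y,n)$, $b=(p_Z,n)$, $a'=(q_Y,n+d)$ and $b'=(q_Z,n+d)$, with $d\in S(Y)\cap S(Z)$. By normality both pairs come from the same inclusion $Y\cap Z\subseteq X$. So $d\in S(X)$, and the products are $(p_X,n)<(q_X,n+d)$.
\end{enumerate}

Take the frame given by Lemma~\ref{partial}. Evaluate $p_X$, $q_X$, $e_\iota$, $f_\iota$ as the principal downsets of $(p_X,0)$, $(q_X,0)$, $e_\iota$, $f_\iota$. Then $p_X\To q_X^{[n]}$ is true exactly when $(p_X,0)\leq(q_X,n)$, that is, when the image of $n$ lies in $S(X)$. In particular, the assumptions for constants are true. In each of the remaining assumptions the two sides have equal values, by Lemma~\ref{partial}.
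\end{proof}

\section{Undecidability}

\subsection{The consequence relation}

\begin{theorem}\label{main}
For every r.e.\ set $V\subseteq\Z$ there are a finite set $\Phi$ of product sequents and variables $p,q$ such that, for every logic $\mathcal L$ between InNL and InBFNL and every $n\in\Z$,
\[
\Phi\vdash_{\mathcal L}p\To q^{[n]}\iff n\in V .
\]
The same holds with $\Phi$ in one variable, and with $p,q$ replaced by product formulas in that variable.

Consequently, the finitary consequence relation of every such logic is undecidable, even for a fixed set of assumptions in one variable. For InNL and InBFNL it is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
By Proposition~\ref{machine}, $V$ is the value of an unknown $O$ in the least solution of a normal system $\mathcal S$. Put $\Phi=\Phi_{\mathcal S}$, $p=p_O$ and $q=q_O$.

If $n\in V$, then $\Phi\vdash_{\InNL}p\To q^{[n]}$ by Lemma~\ref{derive}. Let $n\notin V$. Lemma~\ref{refute}, applied to the least solution, gives a frame model of $\Phi$ in which $p\To q^{[n]}$ is false. By Proposition~\ref{boolean}, $\Phi\nvdash_{\InBFNL}p\To q^{[n]}$.

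For one variable, apply the substitution $\theta$ to $\Phi$, $p$ and $q$. It transforms derivations into derivations, and Lemma~\ref{onevar} transforms the frame model. The last assertions follow by taking a $\Sigma^0_1$-complete set $V$.
\end{proof}

In algebraic terms, some involutive groupoid presented by one generator and finitely many inequalities has an undecidable order.

\subsection{Finite models}

An \emph{instance} is a pair consisting of a finite set $\Phi$ of product sequents and a product sequent $A\To B$. It is \emph{derivable} if $\Phi\vdash_{\InNL}A\To B$. It is \emph{finitely refutable} if, in some finite involutive residuated Boolean algebra, some valuation makes $\Phi$ true and $A\To B$ false.

\begin{theorem}\label{insep}
The derivable instances and the finitely refutable instances are recursively inseparable, already in one variable.
\end{theorem}

\begin{proof}
Let $\varphi_x$ be the $x$-th partial recursive function, and let $K_b=\{x:\varphi_x(x)=b\}$ for $b=0,1$. These two sets are effectively inseparable \cite{rogers}. From $x$ we compute a machine $M_x$ which evaluates $\varphi_x(x)$. If the evaluation ends, $M_x$ returns to cell $0$, passes through the output state if the result is $1$, and halts. It enters the output state on no other occasion.

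Let $\mathcal S$ be the system given for $M_x$ by Proposition~\ref{machine}. Let $I_x$ be the instance with the assumptions $\theta\Phi_{\mathcal S}$ and the sequent $\theta p_O\To\theta q_O$.

If $x\in K_1$, then $0\in V(M_x)$, and $I_x$ is derivable by Lemma~\ref{derive}. If $x\in K_0$, then $M_x$ halts and $V(M_x)$ is empty. So the least solution is finite, and Lemma~\ref{modk} gives a solution $S'$ over some $\Z/k\Z$ with $0\notin S'(O)$. By Lemmas~\ref{refute} and~\ref{onevar} and Proposition~\ref{boolean}, $I_x$ is finitely refutable. A recursive set separating the two kinds of instances would therefore separate $K_1$ from $K_0$.
\end{proof}

\begin{corollary}
Finitary consequence over finite involutive groupoids is $\Pi^0_1$-complete. The same is true over finite involutive residuated Boolean algebras.
\end{corollary}

\begin{proof}
Fix one of the two classes. Its members can be enumerated, so the relation is in $\Pi^0_1$. The set of those $x$ for which $I_x$ has a countermodel in the class is r.e., contains $K_0$ and is disjoint from $K_1$. Hence it is effectively inseparable from $K_1$. So it is creative, and therefore $\Sigma^0_1$-complete \cite{rogers}.
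\end{proof}

\subsection{Grammars}

We first show that certain infinite sets of assumptions can be replaced by finite ones.

\begin{lemma}\label{finax}
For $j=1,\dots,m$, let $A_j,B_j$ be product formulas and let $V_j\subseteq\Z$ be r.e. Put
\[
\Psi=\{A_j\To B_j^{[n]}:\ 1\leq j\leq m,\ n\in V_j\}.
\]
There is a finite set $\Phi$ of product sequents with the following properties.
\begin{enumerate}[(i)]
\item Every member of $\Psi$ is derivable from $\Phi$ in InNL.
\item For every frame model of $\Psi$ there is a frame model of $\Phi$ which gives the same values to all product formulas in the variables of $A_1,B_1,\dots,A_m,B_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking a disjoint union of systems from Proposition~\ref{machine}, we get a normal system $\mathcal S$ with unknowns $O_j$ whose least values are the sets $V_j$. Choose the variables of $\Phi_{\mathcal S}$ to be new, and take further new variables $g_j$. Let $\Phi$ consist of $\Phi_{\mathcal S}$ and the sequents
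\[
A_j\To p_{O_j}\otimes g_j,\qquad q_{O_j}\otimes g_j\To B_j,\qquad g_j\Leftrightarrow g_j^{[1]} .
\]

(i) Let $n\in V_j$. By Lemma~\ref{derive}, every model of $\Phi$ satisfies
\[
A_j\leq p_{O_j}\otimes g_j\leq q_{O_j}^{[n]}\otimes g_j=(q_{O_j}\otimes g_j)^{[n]}\leq B_j^{[n]} .
\]

(ii) Form the disjoint union of the given frame model and the one constructed in Lemma~\ref{refute} for the least solution of $\mathcal S$. Each variable keeps its value from its own part; call this valuation $\mu$. Add points $g_j$, fixed by $\sigma$, and put $\mu(g_j)=\{g_j\}$. Add the triples
\[
\bigl((p_{O_j},n),\,g_j,\,w\bigr)\qquad\text{for }n\in\Z,\ w\in\mu(A_j)^{[n]} .
\]
This is a shift frame. Products of subsets of either part are unchanged. So the old formulas keep their values and $\Phi_{\mathcal S}$ remains true.

We have $\mu(p_{O_j})=\{(p_{O_j},0)\}$, whence $\mu(p_{O_j}\otimes g_j)=\mu(A_j)$. The point $(p_{O_j},-n)$ lies in $\mu(q_{O_j})$ exactly when $n\in V_j$. Since $\Psi$ is true, it follows that
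\[
\mu(q_{O_j}\otimes g_j)=\bigcup_{n\in V_j}\mu(A_j)^{[-n]}\subseteq\mu(B_j).\qedhere
\]
\end{proof}

A \emph{phrase structure} over a finite alphabet $\Sigma$ is an element of the free groupoid over $\Sigma$, that is, a nonempty word with a binary bracketing. We write its product by juxtaposition.

\begin{definition}
A \emph{grammar based on $\mathcal L$} consists of a finite set $\Phi$ of assumptions, a finite set of formulas (\emph{types}) for each letter of $\Sigma$, and a designated formula $B$. It \emph{generates} a phrase structure $t$ if $\Phi\vdash_{\mathcal L}\Gamma\To B$ for some bunch $\Gamma$ obtained from $t$ by replacing each occurrence of a letter with one of its types. It generates a word if it generates some bracketing of this word.
\end{definition}

\begin{theorem}\label{grammars}
Let $\mathcal L$ be between InNL and InBFNL. Every r.e.\ set of phrase structures is generated by a grammar based on $\mathcal L$ which gives each letter a single type, a variable. Grammars based on InNL, or on InBFNL, generate exactly the r.e.\ sets of phrase structures, and exactly the r.e.\ languages without the empty word.
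\end{theorem}

\begin{proof}
Let $L$ be an r.e.\ set of phrase structures. Fix a computable injection $(i,t)\mapsto\kappa_i(t)$ into the powers of $4$, where $i\in\{1,2\}$ and $t$ is a phrase structure. With $x,y$ ranging over phrase structures, define the r.e.\ sets
\[
U_i=\{\kappa_i(xy)-\kappa_1(x)\},\qquad V_i=\{\kappa_i(xy)-\kappa_2(y)\},\qquad H=\{-\kappa_1(t):t\in L\}.
\]
Let $\Psi$ consist of the following sequents, for $a\in\Sigma$ and $i=1,2$:
\begin{gather*}
p_a\To q_i^{[\kappa_i(a)]},\qquad u_i\otimes v_i\To q_i,\\
q_1\To u_i^{[n]}\ \ (n\in U_i),\qquad q_2\To v_i^{[n]}\ \ (n\in V_i),\qquad q_1\To z^{[n]}\ \ (n\in H).
\end{gather*}
Take $\Phi$ from Lemma~\ref{finax}. The type of $a$ is $p_a$, and the designated formula is $z$. Let $\Gamma_t$ be the bunch corresponding to $t$.

\medskip\noindent(1) We show that every $t\in L$ is generated. In any model of $\Phi$ we have $\Gamma_t\leq q_i^{[\kappa_i(t)]}$ for all $t$ and $i$. For a letter this is a member of $\Psi$. For $t=xy$, the induction hypothesis and shifts of members of $\Psi$ give
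\[
\Gamma_x\otimes\Gamma_y\leq q_1^{[\kappa_1(x)]}\otimes q_2^{[\kappa_2(y)]}\leq u_i^{[\kappa_i(t)]}\otimes v_i^{[\kappa_i(t)]}\leq q_i^{[\kappa_i(t)]} .
\]
If $t\in L$, then also $q_1^{[\kappa_1(t)]}\leq z$. So $\Phi\vdash_{\InNL}\Gamma_t\To z$.

\medskip\noindent(2) We construct a frame model of $\Psi$. Let $W$ be the free groupoid over $\Sigma\times\Z$, and let $R$ be the graph of its product. Let $\sigma$ add $1$ to the integer at every leaf. Define sets $N_i(w)\subseteq\Z$ for $w\in W$ by recursion:
\[
N_i((a,n))=\{n+\kappa_i(a)\},\qquad N_i(w_1w_2)=(N_1(w_1)+U_i)\cap(N_2(w_2)+V_i).
\]
Then $N_i(\sigma w)=N_i(w)+\{1\}$. Put $\mu(p_a)=\{(a,0)\}$ and
\begin{align*}
\mu(q_i)&=\{w:0\in N_i(w)\},&\mu(z)&=\{w:0\in N_1(w)+H\},\\
\mu(u_i)&=\{w:0\in N_1(w)+U_i\},&\mu(v_i)&=\{w:0\in N_2(w)+V_i\}.
\end{align*}
The $n$-th shift of each of these four sets is obtained by writing $n$ in place of $0$. It follows directly that all members of $\Psi$ are true.

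\medskip\noindent(3) Regard a phrase structure as the element of $W$ with $0$ at all leaves. We claim that $N_i(t)=\{\kappa_i(t)\}$. This is clear for letters. Let $t=t_1t_2$, and assume the claim for $t_1$ and $t_2$. Then $\kappa_i(t)\in N_i(t)$. Any element of $N_i(t)$ has the form
\[
n=\kappa_1(t_1)+\kappa_i(x_1x_2)-\kappa_1(x_1)=\kappa_2(t_2)+\kappa_i(y_1y_2)-\kappa_2(y_2).
\]
A sum of three powers of $4$ determines its terms. So we have an equality of multisets
\[
\{(1,t_1),\ (i,x_1x_2),\ (2,y_2)\}=\{(1,x_1),\ (i,y_1y_2),\ (2,t_2)\}.
\]
The pair $(1,x_1)$ occurs on the left and $x_1\neq x_1x_2$, so $x_1=t_1$. The pair $(2,y_2)$ occurs on the right and $y_2\neq y_1y_2$, so $y_2=t_2$. The remaining pairs give $x_1x_2=y_1y_2$. Hence $x_1x_2=t$ and $n=\kappa_i(t)$, which proves the claim.

Now $\mu(\Gamma_t)=\{t\}$, and by the claim $t\in\mu(z)$ holds only for $t\in L$. So for $t\notin L$ the sequent $\Gamma_t\To z$ is false in this frame model. By Lemma~\ref{finax}(ii) and Proposition~\ref{boolean}, $\Phi\nvdash_{\InBFNL}\Gamma_t\To z$. The grammar therefore generates exactly $L$.

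\medskip
For an r.e.\ language without the empty word, take as $L$ the set of all bracketings of its words. Conversely, the consequence relations of InNL and InBFNL are r.e., so their grammars generate only r.e.\ sets.
\end{proof}

\subsection{The exponential}

An element of a groupoid is \emph{central} if it commutes with all elements and associates, in every position, with all pairs of elements. The central elements are closed under the product.

Following Tanaka \cite{tanaka}, an \emph{exponential} on a unital involutive groupoid is a monotone operation $!$ with central values such that
\[
1\leq{!1},\quad{!a}\otimes{!b}\leq{!(a\otimes b)},\quad{!a}\leq a,\quad{!a}\leq{!!a},\quad{!a}\leq1,\quad{!a}\leq{!a}\otimes{!a}.
\]
Tanaka proves that the logic of lattice-ordered algebras of this kind is undecidable, by using $!$ to express the assumptions of FNL. The same use of $!$, applied to our assumptions, removes the need for lattice connectives.

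\begin{theorem}\label{bang}
It is undecidable whether a sequent built with $\otimes,\ld,{}^\sim,{}^-,!$ is valid in all unital involutive groupoids with an exponential. The same holds for validity in the lattice-ordered ones, and in the Boolean ones.
\end{theorem}

\begin{proof}
Let $V$ be r.e.\ and undecidable. Take $\Phi=\Phi_{\mathcal S}$, $p$ and $q$ as in the proof of Theorem~\ref{main}. Let $U$ be the product, in any order and bracketing, of the formulas $!(A\ld B)$ for $A\To B$ in $\Phi$. We show that, in each of the three classes, $U\otimes p\To q^{[n]}$ is valid if and only if $n\in V$.

Let $n\notin V$. The proof of Theorem~\ref{main} gives a countermodel on an algebra from Proposition~\ref{boolean}. Put ${!X}=X\cap\{o\}$. The values of this operation are the empty set and the unit, and all conditions on an exponential are immediate. Since $\Phi$ is true, every factor of $U$ has the value $1$. So $U\otimes p\To q^{[n]}$ is false.

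Let $n\in V$. Take any algebra and valuation, and let $u$ be the value of $U$. Then $u$ is central, $u\leq1$ and $u\leq u\otimes u$. Write $a\preceq b$ for $u\otimes a\leq b$. These three properties show that $\preceq$ is a preorder containing $\leq$, and that $\otimes$ is monotone with respect to it.

If $a\preceq b$, then (ROT) and $u\otimes a=a\otimes u$ give $u\otimes b^\sim\leq a^\sim$ and $b^-\otimes u\leq a^-$. So both negations reverse $\preceq$, and shifts preserve it. For $A\To B$ in $\Phi$, the element $u$ lies below the value of $A\ld B$, so this assumption holds with respect to $\preceq$.

The proof of Lemma~\ref{derive} now applies with $\preceq$ in place of $\leq$, and with the induced equivalence in place of equality. It gives $p\preceq q^{[n]}$, as required.
\end{proof}

All these results use double negation of unbounded order. Under the law $a^{[k]}=a$ for a fixed $k\geq1$, the sets $\{n:p\leq q^{[n]}\}$ are periodic and the encoding yields no undecidability. This covers the cyclic case, which is $k=1$. Our countermodels also fail the weakening laws $a\otimes b\leq a$ and $a\otimes b\leq b$. We do not know whether the consequence relation of InNL with weakening is decidable.

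\end{document}
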